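# Learning the Distribution Map When the Confusion Matrix Is Singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive model changes what people do, but the learner often sees only a coarse trace of their actions. In the reverse causal model of Bracale, Maity, Sun and Banerjee, hidden actions are recovered by inverting a confusion matrix. This requires a signal with at least as many values as there are actions. We show that invertibility is unnecessary when the benefits can be varied over the range of the costs, and we determine the price of its failure. For any number of actions, the minimax rate for the distribution map is $n^{-1/5}$ if two signal laws coincide, $n^{-2/7}$ if they are distinct but three are collinear, and otherwise $n^{-1/3}$ up to logarithms. A generic three-valued signal is thus essentially as good as the action itself. For every singular confusion matrix, we show that exploring and then exploiting attains the optimal regret exponent, which is $5/6$, $7/9$ or $3/4$. In the Coate–Loury labor market with three or more skill levels, hiring decisions alone give the minimax rate $n^{-2/7}$, with no assumption on the costs.

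## 1 Introduction

When a firm changes its screening rule, applicants may earn a degree, take a short course, polish a résumé, or do nothing. An analyst who wants to anticipate these responses seldom observes them. The record may hold only a coarse grade, or the fact that the applicant was hired.

Bracale et al. (2025) model such responses as follows. Facing a model $\theta$, an agent takes one of $K$ actions,
$$A=\arg\max_{a\in\mathcal A}\ B_a(\theta)-C_a, \tag{1}$$
where the benefits $B_a$ are known and the random costs $C_a$ have an unknown joint law. The data depend on $\theta$ only through $A$, so the task is to learn the map $\theta\mapsto\mathcal D_A(\theta)$. For two observed actions, they estimate this map by isotonic regression. They also show that a uniform rate $n^{-\eta}$ yields regret $\widetilde{\mathcal O}(M^{1/(1+\eta)})$ over $M$ deployments.

For hidden actions, they propose to invert a $K\times K$ confusion matrix at each deployed model, and they leave the analysis open. At a single model, invertibility is necessary. Across models, however, (1) ties the $K$ action probabilities together as the derivatives of one function. We determine how much this gains.

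Let $s$ be the size of the smallest linearly dependent family among the laws of the signal given the action. Our results for a fixed signal are as follows.

| Signal laws | Minimax error | Minimax regret |
|---|---|---|
| two coincide ($s=2$) | $\Theta(n^{-1/5})$ | $\widetilde\Theta(M^{5/6})$ |
| distinct, three collinear ($s=3$) | $\Theta(n^{-2/7})$ | $\widetilde\Theta(M^{7/9})$ |
| dependent, no three collinear ($4\le s<\infty$) | $\widetilde\Theta(n^{-1/3})$ | $\widetilde\Theta(M^{3/4})$ |

1. In Section 3 we establish the estimation rates. A linear estimator with a design fixed in advance attains them, and the lower bounds hold for every sequential design.
2. In Section 4 we treat a learner who sees only accept/reject decisions. A design concentrated near ties between benefits attains the minimax rate $n^{-2/7}$.
3. In Section 5 we show that the exponent $1/(1+\eta)$ of Bracale et al. cannot be improved for any singular confusion matrix.

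### 1.1 Related work

Inverting the confusion matrix is the label shift method of Lipton et al. (2018). Garg et al. (2020, Lemma 1) show that linear independence of the class-conditional laws is sufficient, and in general necessary, to identify a single vector of proportions. We avoid this obstruction by using many models at once.

That choice probabilities form the gradient of a surplus function is the Williams–Daly–Zachary theorem (see McFadden, 1981). It is a standard tool for identification (Allen and Rehbeck, 2019). Identification is classical for the particular signal $\mathbf 1\{A=0\}$, whose mean is a joint distribution function of the cost differences (see Armstrong and Vickers, 2015). We know of no earlier minimax rates for recovering all action probabilities from a rank-deficient signal.

When actions are observed, each action probability is a multivariate distribution function. These can be learned at rate $n^{-1/3}$ up to logarithms in any dimension, both in mean square (Fang et al., 2021) and uniformly (Castiglioni et al., 2026). The latter paper also derives regret $\widetilde{\mathcal O}(M^{3/4})$. We therefore do not claim the exponent $1/3$ as new for invertible matrices. These methods need an unbiased observation of the target function, which a singular matrix does not provide.

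Our proofs borrow several standard tools:

- hyperbolic cross approximation (Dũng et al., 2018);
- a complex shift that avoids the zeros of a Fourier multiplier, as in deconvolution (Belomestny and Goldenshluger, 2021);
- integration of the surplus along rays (Armstrong, 1996);
- regret lower bounds in which information must be bought with bad actions (Bartók et al., 2014).

## 2 Reverse causal performative prediction with hidden actions

Let $\mathcal A=\{0,\dots,d\}$ and $K=d+1\ge3$. Only differences matter in (1), so put $x(\theta)=(B_a(\theta)-B_0(\theta))_{a=1}^d$, and let $\mu$ be the law of $c=(C_a-C_0)_{a=1}^d$. For a point $x\in\mathbb R^d$ we set $x_0=0$. Let $p_a(x)$ be the probability that $a$ maximizes $x_a-c_a$, with ties broken by index. Then
$$\mathcal D_{A=a}(\theta)=p_a(x(\theta)).$$

In each round the learner deploys a model, which may depend on the past and on independent randomization. A fresh agent responds, and the learner sees only a signal $O$.

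**Assumption 2.1 (Fixed signal).** The attainable benefit vectors are $\mathbf B(\Theta)=[0,1]^K$, and the costs lie in $(0,1)^K$. Given $A=a$, the signal has a known law $Q_a$. The $Q_a$ are not all equal.

Under this assumption $x(\theta)$ ranges over the polytope $\mathcal B=\{x:\max_ax_a-\min_ax_a\le1\}$, which has volume $K$. Let $\mathcal P_1$ be the set of all laws on the interior of $\mathcal B$. For $1<q\le\infty$, let $\mathcal P_q$ consist of those with a density $f$ satisfying $\|f\|_q\le L$, where $L\ge1$ is fixed. We assume neither smoothness of $f$ nor independence of the costs.

The *girth* $s$ is the smallest size of a linearly dependent subfamily of $(Q_a)_{a\in\mathcal A}$, with $s=\infty$ if there is none. Set
$$\eta=\tfrac15\ \text{ if } s=2,\qquad \eta=\tfrac27\ \text{ if } s=3,\qquad \eta=\tfrac13\ \text{ if } s\ge4 .$$
Implied constants may depend on $K,q,L$ and the known parts of the problem, but not on $\mu$, $n$ or $M$.

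**Example 2.2 (Training subsidies).** An agency sets the reward for each of $K$ kinds of training and later sees only a grade. A pass/fail grade with distinct pass rates has $s=3$. A three-valued grade in general position has $s=4$ for every $K\ge4$.

### 2.1 The surplus of the microfoundation

Let $e_1,\dots,e_d$ be the standard basis and let $e_0=-(e_1+\dots+e_d)$. Moving along $e_a$ raises the benefit of action $a$. Write $\partial_a$ for the derivative along $e_a$, and $\partial_S=\prod_{a\in S}\partial_a$. The surplus
$$W(x)=\int\Big\{\max_a(x_a-c_a)-\max_a(-c_a)\Big\}\,\mu(dc)$$
is convex and Lipschitz. It satisfies $W(0)=0$ and $\partial_aW=p_a-\mathbf 1\{a=0\}$ almost everywhere. Below, derivatives are distributional, and the $L^1$ norm of a measure means its total variation.

**Lemma 2.3.**

(i) If $\mu\in\mathcal P_q$ and $E$ is a fixed bounded set, then $\|\partial_SW\|_{L^q(E)}\lesssim1$ for every $S\subseteq\mathcal A$. For $q=1$ this holds for every law on $\mathbb R^d$.

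(ii) Let $G\in C_c^\infty(\mathbb R^d)$. Adding $(-1)^K\partial_{\mathcal A}G$ to a cost density preserves its integral and changes each $p_a$ by $-\partial_aG$.

All proofs are in Appendix A.

**The role of Assumption 2.1.** Suppose $\sum_av_aQ_a=0$ with $v\ne0$. Then $\sum_av_a=0$, so $g(x)=\sum_av_ax_a$ satisfies $\partial_ag=v_a$ for all $a$. Apply Lemma 2.3(ii) to a small multiple of $\psi g$, where $\psi$ is a smooth cutoff supported where the cost density is bounded below. Wherever $g=0$ or $\nabla\psi=0$, this moves $p$ by a multiple of $\psi v$ and leaves the signal law unchanged.

Identification therefore fails if the costs extend beyond the benefit range, since we can then take $\psi=1$ on $\mathcal B$. It also fails if the benefits are expectations of payments based on the fixed signal $O$ alone, since then $g(x(\theta))\equiv0$. Some form of each range condition is needed.

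## 3 Learning the distribution of agents' actions

For a set $E\subseteq\mathcal B$, define
$$\mathcal R_n(q,E)=\inf\ \sup_{\mu\in\mathcal P_q}\ \mathbb E\max_a\|\widehat p_a-p_a\|_{L^q(E)},$$
where the infimum is over all sequential designs and estimators that use $n$ agents. Put $n_q=n$ for $q<\infty$, and $n_\infty=n/\log n$.

**Theorem 3.1.** Under Assumption 2.1, for every $1\le q\le\infty$,
$$\mathcal R_n(q,\mathcal B)\asymp n_q^{-\eta}\qquad\text{if } s\in\{2,3\},$$
$$n_q^{-1/3}\lesssim\mathcal R_n(q,\mathcal B)\lesssim n^{-1/3}(\log n)^{K-1}\qquad\text{if } s\ge4 .$$
The lower bound $n_q^{-1/3}$ holds even when the actions are observed.

The idea behind the exponents is as follows. Take a dependence $v$ supported on $s$ actions, and add to $W$ a ripple of frequency $N$ that is constant on the level sets of $g$. Only $s$ of the derivatives in $\partial_{\mathcal A}$ act on the ripple, so a bounded density allows amplitude $N^{-s}$. The action probabilities then move by $N^{1-s}$. The signal moves only where the ripple is cut off, and only by $N^{-s}$. This gives the exponent $(s-1)/(2s+1)$, which reaches $1/3$ at $s=4$. The upper bound shows that no other perturbation is polynomially harder to detect.

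We now describe the estimator. Let $h=(dQ_a/d\sum_{a'}Q_{a'})_{a\in\mathcal A}$, a bounded function. Let $\Delta$ be the confusion matrix with columns $\Delta_a=\mathbb E_{Q_a}h$. It is a Gram matrix, so its columns have the same linear dependences as the $Q_a$.

For a *frequency* $z\in\mathbb C^d$ we write $z_a=z\cdot e_a$. Thus $\sum_{a\in\mathcal A}z_a=0$, in contrast with the convention $x_0=0$ for points. Put $\Delta[z]=\sum_az_a\Delta_a$. Fix a real frequency $\zeta$ with $\Delta[\zeta]\neq0$, which exists because the $Q_a$ are not all equal. The Fourier transform is $\mathcal FU(\xi)=\int e^{-i\xi\cdot x}U(x)\,dx$.

**Algorithm 1 (Learning hidden responses).**

1. For each agent independently, draw $\tilde x$ uniformly from $4\mathcal B$ and $S$ uniformly from the subsets of $\mathcal A$. Put $x=\tilde x+3\sum_{a\in S}e_a$, and deploy the benefits $b_a=\max\{0,\,1+x_a-\max_{a'}x_{a'}\}$.
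2. From the signal $O$, form
$$\tilde h=2^K|4\mathcal B|\,(-1)^{|S|}e^{-\zeta\cdot\tilde x}h(O),\qquad T(\xi)=-e^{-i\xi\cdot\tilde x}\,\frac{\overline{\Delta[\zeta+i\xi]}\cdot\tilde h}{|\Delta[\zeta+i\xi]|^2}.$$
Let $T_n$ be the average of $T$ over the $n$ agents.
3. With the frequency cutoff $m$ of Lemma A.1, set
$$\widehat u_a(x)=-e^{\zeta\cdot x}\operatorname{Re}\mathcal F^{-1}\big[(\zeta_a+i\xi_a)\,m\,T_n\big](x).$$
4. Output $\widehat p_a(x)=\widehat u_a(x)+\widehat u_a(x+3e_a)$.

## 4 Design for deploying models under accept/reject feedback

The most readily available signal is often the model's own decision. Its law varies with $\theta$, and this variation removes the need for the range conditions of Assumption 2.1.

**Assumption 4.1 (Decisions only).** The set $\mathbf B(\Theta)\subseteq[0,1]^K$ is compact, convex and contains $0$. The set $\Omega=x(\Theta)$ has nonempty interior. The signal is binary, with $\Pr(O=1\mid A=a)=B_a(\theta)$.

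**Example 4.2 (Coate–Loury model).** Extend the running example of Bracale et al. to $K$ skill levels with linearly independent score laws. A firm pays a unit wage and hires a worker with score $X$ with probability $\theta(X)$. Then $B_a(\theta)=\mathbb E[\theta(X)\mid A=a]$. Assumption 4.1 describes a study that records who was hired, but neither scores nor skills.

At $x=x(\theta)$, the hiring rate is $B_0(\theta)+\sum_{a\ge1}x_ap_a(x)$. It therefore reveals the radial derivative of $W$, which can be integrated from the rule that hires nobody.

To specify the design, let $\omega$ be a unit vector and put $R(\omega)=\max\{r\ge0:r\omega\in\Omega\}$. Let $b(\omega)$ be the least-norm attainable benefit vector with differences $R(\omega)\omega$.

**Algorithm 2 (Design along rays).** For each agent independently:

1. Draw $\omega$ from the density $\varpi(\omega)\propto\sum_{a<a'}|\omega_a-\omega_{a'}|^{-2/3}$ on the unit sphere of $\mathbb R^d$, where $\omega_0=0$.
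2. Draw $t$ from the density $1/(2\sqrt t)$ on $(0,1)$.
3. Deploy the benefits $t\,b(\omega)$ and record $O$.

The design favors near ties, because two actions with equal benefits produce the same signal.

**Theorem 4.3.** Let Assumption 4.1 hold, and let $\Omega_0$ be a compact subset of the interior of $\Omega$ with nonempty interior. For every $K\ge3$ and $1\le q\le2$,
$$\mathcal R_n(q,\Omega_0)\asymp n^{-2/7}.$$
Algorithm 2 with a linear estimator attains this rate. For $q=1$, the upper bound holds uniformly over all cost laws on $\mathbb R^d$.

## 5 Regret analysis on performative risk

We return to Assumption 2.1. As in Bracale et al., the performative risk is
$$\operatorname{PR}(\theta)=\sum_ap_a(x(\theta))\,\bar\ell_a(\theta),$$
where $\bar\ell_a(\theta)$ is the known, uniformly bounded expected loss given action $a$. The loss may depend on a hidden label, as it depends on skill in the Coate–Loury model, and the learner still sees only $O$. Let
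$$\operatorname{Reg}(M)=\sum_{m=1}^M\Big\{\mathbb E\operatorname{PR}(\theta_m)-\inf_\theta\operatorname{PR}(\theta)\Big\}.$$

**Theorem 5.1.** Let Assumption 2.1 hold with $s<\infty$.

(i) Run Algorithm 1 with $q=\infty$ for $\lceil M^{1/(1+\eta)}\rceil$ rounds. Then deploy a model that minimizes the plug-in risk to within $1/M$. For every $\mu\in\mathcal P_\infty$,
$$\operatorname{Reg}(M)\lesssim M^{1/(1+\eta)}(\log M)^{K-1}.$$

(ii) There is a bounded loss, not depending on $M$, for which every algorithm has
$$\sup_{\mu\in\mathcal P_\infty}\operatorname{Reg}(M)\gtrsim M^{1/(1+\eta)}.$$
If $s\le4$, the loss can be taken Lipschitz in $x(\theta)$.

**Remark 5.2.** With two observed actions and a risk that is a Lipschitz function of $x(\theta)$, a continuum-armed bandit algorithm has regret $\widetilde{\mathcal O}(M^{2/3})$ (Kleinberg, 2004). A separate exploration phase, with regret $M^{3/4}$, is wasteful in that case. Under a singular confusion matrix it is optimal, because the models that are nearly best may reveal nothing about which of them is best.

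## 6 Conclusions

When the benefits can be varied freely, the rate for learning hidden actions depends only on whether two signal laws coincide or three are collinear. Invertibility of the confusion matrix brings no further gain in the exponent.

Several questions remain. For $s\ge4$ our estimation bounds differ by a logarithmic factor, and throughout we treat $K$ as fixed and do not optimize the constants. For $s\ge5$ the regret lower bound uses a discontinuous loss, and Lipschitz losses may allow a smaller exponent. We have not treated uniform error or regret under Assumption 4.1.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 2.3

Let $\rho_a$ be the image of Lebesgue measure on $[0,\infty)$ under $t\mapsto-te_a$, so that $-\partial_a\rho_a=\delta_0$. For $S\subsetneq\mathcal A$, let $\rho_S$ be the convolution of the $\rho_a$ with $a\in S$, and let $\rho_\emptyset=\delta_0$.

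Any $d$ of the vectors $e_a$ have determinant $\pm1$. Hence $\rho_{\mathcal A\setminus a}$ is Lebesgue measure on the cone $\{x:x_a\ge x_{a'}\text{ for all }a'\}$, and
$$p_a=\mu*\rho_{\mathcal A\setminus a}\quad\text{almost everywhere.} \tag{2}$$
If $\mu$ has a density, (2) holds everywhere. Part (ii) follows, since $(-1)^K\partial_{\mathcal A}G*\rho_{\mathcal A\setminus a}=-\partial_aG$.

For (i), the case $S=\emptyset$ holds because $W$ is Lipschitz and $W(0)=0$. Otherwise, (2) gives $\partial_SW=\pm\mu*\rho_{\mathcal A\setminus S}$, up to the constant $-1$ when $S=\{0\}$. The measure $\rho_{\mathcal A\setminus S}$ is dominated by a multiple of Lebesgue measure on a subspace. Its mass on translates of $E$ is therefore uniformly bounded, which proves the case $q=1$. For $q>1$, only its restriction to the bounded set $E-\mathcal B$ contributes, and Young's inequality applies. ∎

### A.2 An estimation lemma

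Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_1=\chi$, and $\chi_l(t)=\chi(t/l)-\chi(2t/l)$ for $l=2,4,8,\dots$. For $\lambda\in\{1,2,4,\dots\}^{\mathcal A}$, let
$$m_\lambda(\xi)=\prod_{a\in\mathcal A}\chi_{\lambda_a}(\xi_a).$$
These functions sum to one. We consider only *blocks*, meaning those $\lambda$ with $m_\lambda\not\equiv0$.

Given a block, order the actions as $a_1,\dots,a_K$ so that $l_j=\lambda_{a_j}$ is nonincreasing. Put $P=l_2l_3\cdots l_K$. Since $\sum_a\xi_a=0$, we have $l_1\le4d\,l_2$. Thus each tuple $(l_2,\dots,l_K)$ comes from boundedly many blocks. The support of $m_\lambda$ has volume $\lesssim P$, and $|\xi|\lesssim l_2$ on it.

**Lemma A.1.** Let $U$ be a real, compactly supported Lipschitz function with $\|\partial_SU\|_q\lesssim1$ for all $S\subseteq\mathcal A$. Let $T_n$ average $n$ independent copies of a random function $T$ with $\mathbb ET=\mathcal FU$ and $\mathbb E|T(\xi)|^2\lesssim\tau(\xi)$. Suppose that for every block
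$$\int_{\operatorname{supp}m_\lambda}(1+|\xi|^2)\,\tau(\xi)\,d\xi\lesssim\Sigma_\lambda, \tag{3}$$
where $\Sigma_\lambda$ is given throughout by one of the formulas
$$\text{(a) } Pl_2^2,\qquad\text{(b) } Pl_2^{1/3}l_3^{2/3},\qquad\text{(c) } P(1+\log P).$$
If $q>2$, suppose also that $T(\xi)=e^{-i\xi\cdot\tilde x}\,\Psi(\xi)\cdot\tilde h$, where $\Psi$ is deterministic, $|\Psi|^2\lesssim\tau$, $\tilde h$ is bounded, and $\tilde x$ has a bounded density.

Let $m$ be the sum of the $m_\lambda$ with $\Sigma_\lambda P^2\le n_q$. Fix an action $a$, a real constant $\kappa$ and a bounded set $E$. Then
$$\mathbb E\,\big\|\operatorname{Re}\mathcal F^{-1}[(\kappa+i\xi_a)\,m\,T_n]-(\kappa+\partial_a)U\big\|_{L^q(E)}$$
is $\lesssim n_q^{-1/5}$ in case (a), $\lesssim n_q^{-2/7}$ in case (b), and $\lesssim n^{-1/3}(\log n)^{K-1}$ in case (c).

*Proof.* **Step 1: a discarded block costs $\lesssim1/P$.** Let $S=\{a':\lambda_{a'}>1\}$. Then
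$$i\xi_a\,m_\lambda\,\mathcal FU=\mathcal F[\partial_SU]\prod_{a'\in\mathcal A}\chi_{\lambda_{a'}}(\xi_{a'})\,(i\xi_{a'})^{\mathbf 1\{a'=a\}-\mathbf 1\{a'\in S\}}.$$
For $l>1$, the function $\chi_l$ is a dilate of a fixed smooth function that vanishes near zero. By scaling, the factor indexed by $a'$ is the Fourier transform of a measure on the line $\mathbb Re_{a'}$ with total variation $\lesssim\lambda_{a'}^{\mathbf 1\{a'=a\}-1}$.

Young's inequality bounds the $L^q$ norm of this block of $\partial_aU$ by a constant times $\lambda_a/\prod_{a'}\lambda_{a'}\le1/P$. The same argument applies to $\kappa U$. Since $\sum_\lambda1/P<\infty$, the blocks sum to $(\kappa+\partial_a)U$ in $L^q$.

**Step 2: a retained block costs $\lesssim(\Sigma_\lambda/n_q)^{1/2}$.** For $q\le2$, this follows from Plancherel's identity and (3).

For $q>2$, the estimate of the block at $x$ is an average of independent copies of $\operatorname{Re}\tilde h\cdot\Phi(x-\tilde x)$, where $\Phi=\mathcal F^{-1}[(\kappa+i\xi_a)m_\lambda\Psi]$. By Plancherel and Cauchy–Schwarz,
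$$\|\Phi\|_2^2\lesssim\Sigma_\lambda,\qquad\|\Phi\|_\infty\lesssim(P\Sigma_\lambda)^{1/2},\qquad\|\nabla\Phi\|_\infty\lesssim P(P\Sigma_\lambda)^{1/2}.$$
Each summand has variance $\lesssim\Sigma_\lambda$, because $\tilde x$ has a bounded density. By Bernstein's inequality, with probability at least $1-2e^{-u}$ the error at $x$ is
$$\lesssim(\Sigma_\lambda/n)^{1/2}\big(\sqrt u+u\sqrt{P/n}\big).$$
Retained blocks have $P\le n^{1/3}$. Integrating the tail bound gives the claim for finite $q$. For $q=\infty$, take a union bound over a grid of mesh $1/n$. The gradient bound makes the discretization error $\lesssim(\Sigma_\lambda/n)^{1/2}$.

**Step 3: summation.** By Steps 1 and 2, the total error is
$$\lesssim\sum_\lambda\min\{(\Sigma_\lambda/n_q)^{1/2},\,1/P\}.$$

In case (a), put $\Pi=l_3\cdots l_K$, so that $\Sigma_\lambda=P^3\Pi^{-2}$. In case (b), put $\Pi=(l_2/l_3)\,l_4\cdots l_K$, so that $P=l_3^2\Pi$ and $\Sigma_\lambda\le P^{3/2}\Pi^{-1/6}$.

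In either case, fix the $K-2$ dyadic factors of $\Pi$. Then $P$ runs through a geometric progression. The sum over $P$ is $\lesssim(n_q\Pi^2)^{-1/5}$ in case (a), and $\lesssim(n_q\Pi^{1/6})^{-2/7}$ in case (b). The remaining sums, over the factors of $\Pi$, are convergent geometric series.

In case (c), the number of blocks with $P=2^j$ is $\lesssim(j+1)^{K-2}$. Use the first term of the minimum when $P\le n^{1/3}$, and the second otherwise. ∎

### A.3 Upper bound in Theorem 3.1

**Step 1: every point can be simulated.** Let $x\in\mathbb R^d$, and define $b$ as in Algorithm 1. Costs differ by less than one. So an action with $x_a\le\max_{a'}x_{a'}-1$ is chosen under neither $x$ nor $b$. The other actions have the same benefit differences under both. Deploying $b$ therefore produces the action law $p(x)$.

**Step 2: a compactly supported surplus.** Define $\mathsf D_aF(x)=F(x)-F(x+3e_a)$. The measure $\sigma_a=\mathsf D_a\rho_a$ is the image of Lebesgue measure on $[0,3]$ under $t\mapsto-te_a$, and $-\partial_a\sigma_a=\mathsf D_a\delta_0$. Put
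$$V=\mu*\sigma_0*\dots*\sigma_d .$$
This function is supported in $4\mathcal B$. Each $\partial_SV$ is the convolution of $\mu$ with a fixed finite signed measure, so $\|\partial_SV\|_q\lesssim1$. By (2),
$$u_a:=-\partial_aV=\mathsf D_0\cdots\mathsf D_d\,p_a=\sum_{S\subseteq\mathcal A}(-1)^{|S|}\,p_a\Big(\cdot+3\sum_{a'\in S}e_{a'}\Big). \tag{4}$$
In particular, $V$ is Lipschitz.

We also have $u_a=\mathsf D_a\tilde p_a$, where $\tilde p_a$ is the convolution of $\mu$ with the $\sigma_{a'}$ for $a'\ne a$. Explicitly,
$$\tilde p_a(x)=\mu\{c:\ 0\le(x-c)_a-(x-c)_{a'}\le3\text{ for all }a'\}.$$
For $x\in\mathcal B$, all the differences in this display lie in $(-2,2)$. Hence $\tilde p_a(x)=p_a(x)$ almost everywhere on $\mathcal B$, and $\tilde p_a(x+6e_a)=0$ there. Telescoping gives
$$p_a(x)=u_a(x)+u_a(x+3e_a)\quad\text{for almost every }x\in\mathcal B. \tag{5}$$

**Step 3: unbiasedness.** Let $U=e^{-\zeta\cdot x}V$ and $z=\zeta+i\xi$. The product rule gives $\|\partial_SU\|_q\lesssim1$ and $u_a=-e^{\zeta\cdot x}(\zeta_a+\partial_a)U$. By Step 1, (4) and integration by parts,
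$$\mathbb E[e^{-i\xi\cdot\tilde x}\tilde h]=\sum_a\Delta_a\int e^{-z\cdot x}u_a(x)\,dx=-\Delta[z]\,\mathcal FU(\xi).$$
Since $|\Delta[z]|^2=|\Delta[\zeta]|^2+|\Delta[\xi]|^2>0$, we obtain $\mathbb ET=\mathcal FU$. Moreover, $T$ has the form required by Lemma A.1, with $\tau(\xi)=(1+|\Delta[\xi]|^2)^{-1}$.

**Step 4: the variance of a block.** Let $k=\min\{s-2,2\}$, and set $l_{K+1}=1$. Use the coordinates
$$y=(\xi_{a_2},\dots,\xi_{a_{k+1}})\in\mathbb R^k,\qquad y'=(\xi_{a_{k+2}},\dots,\xi_{a_K}).$$
Then, for suitable matrices $H$ and $H'$,
$$\Delta[\xi]=\sum_{j\ge2}\xi_{a_j}(\Delta_{a_j}-\Delta_{a_1})=Hy+H'y'.$$
Any $k+1<s$ columns of $\Delta$ are independent, so $H$ is injective. Projecting onto its range gives $|\Delta[\xi]|\gtrsim|y-y^*|$, where $y^*$ is a linear function of $y'$. There are finitely many orderings of the actions, so the constants are uniform over blocks.

On the block, $|\xi|\lesssim|y-y^*|+|y'|$ and $|y'|\lesssim l_{k+2}$. Therefore
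$$(1+|\xi|^2)\,\tau(\xi)\lesssim1+\frac{l_{k+2}^2}{1+|y-y^*|^2}.$$
Integrate first over $y$, for which $|y-y^*|\lesssim l_2$, and then over $y'$. The left side of (3) is
$$\lesssim P+P\,\frac{l_{k+2}^2}{l_2\cdots l_{k+1}}\,I_k,\qquad\text{where } I_0=I_1=1,\quad I_2=1+\log l_2 .$$

- For $k=0$ this is $\lesssim Pl_2^2$, which is case (a).
- For $k=1$ it is $\lesssim Pl_3\le Pl_2^{1/3}l_3^{2/3}$, which is case (b).
- For $k=2$ it is $\lesssim P(1+\log P)$, because $l_4^2\le l_2l_3$. This is case (c).

Lemma A.1 with $\kappa=\zeta_a$ and $E=4\mathcal B$ bounds the error of $\widehat u_a$. Equation (5) transfers the bound to $\widehat p_a$. ∎

### A.4 Upper bound in Theorem 4.3

Choose a smooth $\psi$ that is compactly supported in the interior of $\Omega$ and equals $1$ near $\Omega_0$. Put $U=\psi W$. Lemma 2.3(i) and the product rule give $\|\partial_SU\|_q\lesssim1$. On $\Omega_0$ we have $p_a=\partial_aU+\mathbf 1\{a=0\}$ almost everywhere. Define
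$$I(r,\omega,\xi)=\int_r^\infty e^{-iu\,\xi\cdot\omega}\,\psi(u\omega)\,u^{d-1}\,du,\qquad T(\xi)=\frac{2\,(O-tb_0(\omega))}{\sqrt t\,\varpi(\omega)}\,I(tR(\omega),\omega,\xi).$$

**Step 1: unbiasedness.** At every $x$, the vector $(p_1(x),\dots,p_d(x))$ is a subgradient of $W$. Hence, for each $\omega$ and almost every $t$,
$$\mathbb E[O-tb_0(\omega)\mid\omega,t]=t\,\frac{d}{dt}W(tR(\omega)\omega).$$
Substitute $r=tR(\omega)$ and integrate by parts, using $W(0)=0$ and $I(R(\omega),\omega,\xi)=0$. This gives
$$\mathbb ET(\xi)=\int\!\!\int_0^{R(\omega)}I(r,\omega,\xi)\,\frac{d}{dr}W(r\omega)\,dr\,d\omega=\int\!\!\int_0^{R(\omega)}e^{-ir\xi\cdot\omega}\,U(r\omega)\,r^{d-1}\,dr\,d\omega=\mathcal FU(\xi).$$

**Step 2: variance.** Every deployed benefit is at most $t$, so $\mathbb E[(O-tb_0(\omega))^2\mid\omega,t]\le2t$. One integration by parts gives $|I|\lesssim(1+|\xi\cdot\omega|)^{-1}$. Therefore
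$$\mathbb E|T(\xi)|^2\lesssim\tau(\xi):=\int\frac{d\omega}{\varpi(\omega)\,(1+|\xi\cdot\omega|)^2}.$$
Since $\varpi$ is bounded below, $\tau\lesssim1$. This handles the blocks with $l_2=1$.

On any other block, $|\xi_{a_2}|\ge l_2/2$. The identity $\xi\cdot\omega=\sum_{j\ge2}\xi_{a_j}(\omega_{a_j}-\omega_{a_1})$ then gives
$$|\omega_{a_2}-\omega_{a_1}|\lesssim\frac{|\xi\cdot\omega|+l_3}{l_2}\le\frac{l_3}{l_2}\,(1+|\xi\cdot\omega|).$$
As $1/\varpi(\omega)\lesssim|\omega_{a_2}-\omega_{a_1}|^{2/3}$, we obtain
$$\tau(\xi)\lesssim(l_3/l_2)^{2/3}\int(1+|\xi\cdot\omega|)^{-4/3}\,d\omega\lesssim(l_3/l_2)^{2/3}\,l_2^{-1}.$$
The last step holds because, for $d\ge2$, the band $\{|\xi\cdot\omega|\le u\}$ has spherical measure $\lesssim u/|\xi|$.

Multiplying by $Pl_2^2$ gives (3) in case (b). Lemma A.1 with $\kappa=0$ completes the proof. ∎

### A.5 Lower bounds in Theorems 3.1 and 4.3

Let $\mu^0$ be uniform on $\mathcal B$, with action probabilities $p^0$. Let $\psi$ be smooth, compactly supported in the interior of $\mathcal B$, and equal to $1$ on a closed ball $E$. Let $E'$ be the concentric ball of half the radius.

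Let $g$ be smooth near $\operatorname{supp}\psi$. Suppose that $\partial_ag\equiv0$ for all but $\alpha$ actions, and that $\partial_{a^*}g\neq0$ on $E$ for some $a^*$. For a nonzero $\phi\in C_c^\infty(0,1)$ and a large $N$, define
$$G_j=\gamma N^{-\alpha}\,\psi\,\phi(Ng-j),\qquad j\in\mathbb Z. \tag{6}$$

These functions have disjoint supports. In $\partial_{\mathcal A}G_j$, at most $\alpha$ derivatives can fall on $\phi(Ng-j)$ without annihilating it. Thus $|\partial_{\mathcal A}G_j|\lesssim\gamma$.

Fix $\gamma>0$ small enough that perturbing $\mu^0$ by any signed sum of the $G_j$, as in Lemma 2.3(ii), gives a density between $1/(2K)$ and $3/(2K)$ on $\mathcal B$. Every such law lies in every $\mathcal P_q$, and
$$p_a\ge p_a^0/2\gtrsim1\quad\text{on }\operatorname{supp}\psi. \tag{7}$$

Take a thin cylinder in $E'$ parallel to $e_{a^*}$, such that the ranges of $g$ along its segments all contain a common nondegenerate interval. Let $\mathcal J$ be the set of $j$ for which $[j/N,(j+1)/N]$ lies in that interval. Then $|\mathcal J|\asymp N$. Working along the segments shows that, for $j\in\mathcal J$,
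$$\|\partial_{a^*}G_j\|_{L^1(E)}\gtrsim N^{-\alpha},\qquad\|\partial_{a^*}G_j\|_{L^\infty(E)}\gtrsim N^{1-\alpha}. \tag{8}$$

**Lemma A.2.** Consider the perturbations $\sum_{j\in\mathcal J}\epsilon_jG_j$ with $\epsilon\in\{\pm1\}^{\mathcal J}$. Suppose that, at every model, flipping one sign changes the signal law by Kullback–Leibler divergence $\lesssim N^{-2\beta}$. Then $\mathcal R_n(q,E)\gtrsim n_q^{-(\alpha-1)/(2\beta+1)}$.

*Proof.* Let $\mathbb P_\epsilon$ be the law of the whole experiment, and let $\epsilon^j$ be $\epsilon$ with sign $j$ flipped. Each deployed point lies in at most one of the supports. So, for any sequential design, the chain rule gives
$$\frac1{|\mathcal J|}\sum_j\operatorname{KL}(\mathbb P_\epsilon\,\|\,\mathbb P_{\epsilon^j})\lesssim nN^{-2\beta-1}. \tag{9}$$
Take $N=\lceil Cn_q^{1/(2\beta+1)}\rceil$ with $C$ large, and let $\epsilon$ be uniform.

For $q<\infty$, the right side of (9) is a small constant. By Pinsker's inequality, any estimator of $\epsilon$ gets a constant fraction of the signs wrong in expectation. This is Assouad's argument (Tsybakov, 2009, Section 2.7). By (8), the $L^1$ error is $\gtrsim N^{1-\alpha}$, and hence so is the $L^q$ error.

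For $q=\infty$, suppose an estimator $\widehat\epsilon$ equals $\epsilon$ with probability at least $1/2$. The average over $(\epsilon,j)$ of $\mathbb P_{\epsilon^j}(\widehat\epsilon=\epsilon)$ equals that of $\mathbb P_\epsilon(\widehat\epsilon=\epsilon^j)$, which is at most $1/|\mathcal J|$. By data processing and convexity, the left side of (9) then averages to at least $\frac12\log|\mathcal J|-\log2$. This is impossible for large $C$ and $n$. So some sign is wrong with probability at least $1/2$, and (8) gives uniform error $\gtrsim N^{1-\alpha}$. ∎

We apply the lemma three times, bounding KL by the $\chi^2$ divergence.

**A dependent family.** Let $\sum_av_aQ_a=0$, where $v$ has exactly $s$ nonzero entries. Take $g=\sum_av_ax_a$, so that $\alpha=s$. The term containing $\phi'$ cancels from the signal law:
$$\sum_a\partial_aG_j\,Q_a=\gamma N^{-s}\phi(Ng-j)\sum_a\partial_a\psi\,Q_a. \tag{10}$$
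By (7), on $\operatorname{supp}\psi$ the signal law dominates a constant multiple of $\sum_aQ_a$. Hence $\chi^2\lesssim N^{-2s}$, so $\beta=s$. The resulting exponent $(s-1)/(2s+1)$ equals $\eta$ for $s=2,3,4$.

**Any signal, including the action itself.** Take $g=x_1$, so that $\alpha=2$. Since $|\partial_aG_j|\lesssim N^{-1}$, (7) gives $\beta=1$. The exponent is $1/3$. This completes the proof of Theorem 3.1.

**Decisions only.** Choose $\psi$ supported in $\Omega_0\cap\{x_2\ne0\}$, and take $g=x_1/x_2$, so that $\alpha=3$. Since $x\cdot\nabla g=0$, the perturbation $G_j$ changes $\Pr(O=1)$ by
$$-x\cdot\nabla G_j=-\gamma N^{-3}\phi(Ng-j)\;x\cdot\nabla\psi .$$
On $\operatorname{supp}\psi$, both $\max_aB_a$ and $1-\min_aB_a$ are at least $|x_2|\gtrsim1$. By (7), $\Pr(O=1)$ is then bounded away from $0$ and $1$. Hence $\beta=3$, and the exponent is $2/7$. This completes the proof of Theorem 4.3. ∎

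### A.6 Proof of Theorem 5.1

**Part (i).** For $\mu\in\mathcal P_\infty$, both $p$ and $\widehat p$ are continuous, so Theorem 3.1 controls the error at every model. Exploring for $n$ rounds costs $\lesssim n$. Each later round costs $\lesssim\max_a\|\widehat p_a-p_a\|_{L^\infty(\mathcal B)}+1/M$. The total is $\lesssim n+Mn^{-\eta}(\log n)^{K-1}$, and the choice of $n$ gives the claim.

**Part (ii).** Take $v$ as in Section A.5, and center $E$ at the origin. We specify perturbations $G_j$, a set $\Gamma$, and a penalty $\varphi:\mathcal B\to[0,1]$ that equals $1$ outside $\Gamma$.

- If $s\le4$, use (6) with $g=\sum_av_ax_a$, so that $(\alpha,\beta)=(s,s)$. Let $\Gamma=E$, and let $\varphi$ be Lipschitz and zero on $E'$.
- If $s\ge5$, let $\Gamma=E\cap\{x_1=\dots=x_d\}$ and $\varphi=\mathbf 1\{x\notin\Gamma\}$. For a small $c_0>0$, use
$$G_j=\gamma N^{-2}\psi(x)\sum_{a=1}^dv_a\,\phi(Nx_a-j),\qquad j\in\mathcal J=\{0,\dots,\lfloor c_0N\rfloor\}.$$
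Each summand has the form (6), so these perturbations are valid for small $\gamma$, with $(\alpha,\beta)=(2,1)$. Put $g=x_1$ in this case.

In both cases $\eta=(\alpha-1)/(2\beta+1)$, and each point lies in at most $d$ of the supports. Moreover,
$$\partial_aG_j=\gamma N^{1-\alpha}\phi'(Ng-j)\,v_a\quad\text{on }\Gamma,\text{ for every }a\in\mathcal A. \tag{11}$$
For $a=0$ this uses $\sum_av_a=0$.

Let $\mu^{(j)}$ be the perturbation of $\mu^0$ by $G_j$ alone. By (11), its signal law agrees with that of $\mu^0$ at every point of $\Gamma$. Elsewhere the divergence is $\lesssim N^{-2\beta}\mathbf 1\{x\in\operatorname{supp}G_j\}$.

Take the hidden label to be $A$, and define the loss at $x=x(\theta)$ by
$$\bar\ell_a=\varphi(x)+v_a-\sum_{a'}v_{a'}p^0_{a'}(x).$$
This loss is bounded and does not depend on $N$. It is Lipschitz when $s\le4$, because $p^0$ is Lipschitz.

Under $\mu^0$ the risk is $\varphi$, whose minimum is zero. Under $\mu^{(j)}$ the risk is $\varphi-\sum_av_a\partial_aG_j$. On the zero set of $\varphi$ within $\Gamma$, the quantity $Ng-j$ takes every value in $(0,1)$, and $\max\phi'>0$. By (11), the minimum risk under $\mu^{(j)}$ is at most $-c_1N^{1-\alpha}$ for some $c_1>0$. Every round played outside $\operatorname{supp}G_j$ therefore costs at least $c_1N^{1-\alpha}$.

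Fix an algorithm. Let $\mathbb P^0$ and $\mathbb P^{(j)}$ be the laws of the experiment, let $\operatorname{Reg}^0$ be the regret under $\mu^0$, and let $M_j$ count the rounds played in $\operatorname{supp}G_j$. Under $\mu^0$, each round outside $\Gamma$ costs one. The chain rule and the bounded overlap of the supports give
$$\sum_j\operatorname{KL}(\mathbb P^0\,\|\,\mathbb P^{(j)})\lesssim N^{-2\beta}\operatorname{Reg}^0,\qquad\sum_j\mathbb E^0M_j\le dM .$$

Suppose $\operatorname{Reg}^0\le c_2N^{2\beta+1}$ for a small $c_2>0$. For large $N$, the inequalities of Markov and Pinsker yield an index $j$ with
$$\operatorname{TV}(\mathbb P^0,\mathbb P^{(j)})\le\tfrac14,\qquad\mathbb P^0(M_j>M/2)\le\tfrac14 .$$
Then $\mathbb P^{(j)}(M_j\le M/2)\ge1/2$, so the regret under $\mu^{(j)}$ is at least $c_1MN^{1-\alpha}/4$.

The worst-case regret is thus $\gtrsim\min\{N^{2\beta+1},MN^{1-\alpha}\}$. Taking $N=\lceil M^{1/(\alpha+2\beta)}\rceil$ gives
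$$\sup_{\mu\in\mathcal P_\infty}\operatorname{Reg}(M)\gtrsim M^{(2\beta+1)/(\alpha+2\beta)}=M^{1/(1+\eta)}.\qquad∎$$
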